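\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\vp}{\varphi}
\newcommand{\tho}{\overline{\theta}}
\newcommand{\etao}{\overline{\eta}}
\newcommand{\wo}{\overline{w}}
\newcommand{\yo}{\overline{y}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Fast and Robust Convergence Rate for TD(0)
with Linear Function Approximation and I.I.D.\ Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
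\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Kobeissi and Berthier on
averaged TD(0) with linear function approximation, a constant learning step and
i.i.d.\ samples. The theorem bounds the Mean-Square Error (MSE) after $k$
iterations by a quantity of order $1/k$ in which the conditioning of the features
does not appear. Our proof is
(i) \emph{elementary}: we sum the recursion and take one scalar product with the
averaged iterate, which replaces both the perturbation expansion and the contour
integrals of the original argument;
(ii) \emph{general}: it applies to linear stochastic approximation under
second-moment conditions alone; and
(iii) \emph{more precise}: on the same range of learning steps, a factor larger
than $e$ in the variance term becomes $2$.
A few more lines lower this factor to $1$, which is optimal.
\end{abstract}

\section{INTRODUCTION}
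\label{sec:intro}

The TD(0) algorithm \citep{sutton1988} estimates the value function of a policy
from observed transitions. With linear function approximation (LFA), it is a
\emph{linear stochastic approximation} (LSA) method: it solves a system
$H\theta^*=b$ from noisy evaluations of $H$ and $b$. A convergence rate for such a
method is called \emph{fast} if it is of order $1/k$. It is called \emph{robust}
if it does not involve the smallest eigenvalue $\omega$ of the second-moment
matrix of the features.

For least-squares regression, where $H$ is symmetric, \citet{bach2013} showed that
a constant step and averaging give a rate with both properties. For TD(0), where
$H$ need not be symmetric, such a rate was first obtained by
\citet[Theorem 3.1]{kb2026}. Their proof expands the iterates in powers of the
multiplicative noise. It then controls the powers of a non-normal matrix through
resolvent estimates on the unit circle.

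We show that neither ingredient is needed. Let $\eta_k$ be the part of the error
created by the noise, and let $\etao_k$ be its average. Summing the recursion gives
\begin{equation*}
    H\etao_k=M_k-\frac{\eta_k}{\alpha k},
\end{equation*}
where $\alpha$ is the learning step and $M_k$ is an average of martingale
increments. Solving for $\etao_k$ would apply $H^{-1}$ to the last term and bring
in $1/\omega$. Instead, we take the scalar product with $\etao_k$. The
antisymmetric part of $H$ then drops out of the left-hand side. The last term
becomes $\etao_k^{\top}\eta_k/(\alpha k)$, which is of order $1/k$ because both
vectors have second moments of order $\alpha$, uniformly in $\omega$.

\paragraph{Contributions.}
\begin{itemize}
    \item
    We prove the main theorem of \citet{kb2026} with the same assumptions,
    learning steps and bias term, and with a smaller variance term, see
    Theorem \ref{thm:TD0}. The proof uses the Cauchy--Schwarz inequality,
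    convexity and the orthogonality of martingale increments. It invokes no result
    from the works that we cite. Table \ref{tab:proofs} compares the two arguments.
    \item
    The argument gives a fast and robust rate for general LSA methods, see
    Theorem \ref{thm:LSA}. This removes the conditioning-dependent $O(1/k^2)$ term
    from Theorem 4.2 of \citet{kb2026}.
    \item
    As complements, Proposition \ref{prop:sharp} identifies the best constant in
    the variance term, and Corollary \ref{cor:batch} recovers the minibatch theorem
    of \citet{kb2026}, whose original proof required further resolvent estimates.
\end{itemize}

\begin{table}[t]
\centering
\small
\begin{tabular}{|l|l|l|c|}
\hline
Result & Multiplicative noise & Non-symmetry of $H$ & $C$ in \eqref{eq:rate}\\
\hline\hline
\citet{kb2026} & expansion to all orders & contour integral & $e(1+\varepsilon_{k,\gamma})$\\
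\hline
\textbf{Our Theorem \ref{thm:TD0}} & one martingale & one scalar product & $2$\\
\hline
\textbf{Our Proposition \ref{prop:sharp}} & one martingale & telescoping sums & $1$\\
\hline
\end{tabular}
\caption{\textbf{Proofs of the fast and robust rate for TD(0).}
All three share the same estimate of the bias and the same bound on the covariance
of the iterates.}
\label{tab:proofs}
\end{table}

\paragraph{Plan of the paper.}
Section \ref{sec:biblio} discusses earlier work and the ideas that we borrow.
The results on TD(0) are stated in Section \ref{sec:context}.
Section \ref{sec:LSA} contains the main argument, written for LSA methods, and
Section \ref{sec:TD} applies it to TD(0). We conclude in
Section \ref{sec:conclusions}. The two short computations that complete the proof
of Theorem \ref{thm:TD0} are in Appendices \ref{app:moments} and \ref{app:TD}.
The rest of the appendix concerns only the complements.

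\paragraph{Notations.}
We write $|x|$ for the Euclidean norm, and $|x|_M^2=x^{\top}Mx$ when $M$ is
symmetric positive definite. Symmetric matrices are ordered as quadratic forms.
By Young's inequality we mean $2x^{\top}y\leq|x|_M^2+|y|_{M^{-1}}^2$.
The average of a sequence $(u_j)_{j\geq0}$ is
$\overline u_k=\frac1k\sum_{j=0}^{k-1}u_j$.

\section{RELATED WORKS}
\label{sec:biblio}

\subsection{Convergence rates for TD(0) with LFA}
Almost sure convergence goes back to \citet{tsitsiklis1997}. Fast rates that depend
on $\omega$ were obtained by \citet{lakshminarayanan2018}, \citet{bhandari2018} and
\citet{samsonov2024}, among others. Robust rates of order $1/\sqrt k$ appear in
\citet{bhandari2018} and \citet{liu2021}. For Markovian samples, \citet{lee2026}
obtain one bound of each kind with a single step schedule, and their fast bound
still involves $\omega$.

To our knowledge, the only earlier proof of the rate studied here is that of
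\citet{kb2026}. These authors also present a shorter argument based on the Kreiss
matrix theorem (their Theorem 5.2). That argument still rests on their perturbation
expansion, and it loses a factor of order $d^2(1-\gamma)^{-2}$ in the variance
term, where $d$ is the dimension and $\gamma$ the discount factor.

\subsection{Proof techniques}
Our preliminary steps are known, and we reprove them for completeness. The
separation of bias and variance, and the estimate of the bias, follow
\citet{bach2013}. For least squares, the covariance of the iterates is bounded by a
multiple of the identity in \citet{jain2017}, whose short proof also avoids
expanding the iterates but uses the symmetry of $H$. In the present setting, these
two estimates are the first two steps of the proof of Proposition 4.1 in
\citet{kb2026}. The inequalities of Lemma \ref{lem:TD} are also found in that
paper, and the first of them is due to \citet{tsitsiklis1997}.

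Summing the recursion is a standard way to study averaged LSA, see for instance
\citet{mou2020,mou2021} and \citet{lee2026}. Testing a coercive linear equation
against its own solution is the classical energy estimate of Lax--Milgram theory.
Our contribution is to observe that this estimate, applied to the summed recursion
and combined with the covariance bound, proves the whole theorem.

\section{CONTEXT AND MAIN RESULTS}
\label{sec:context}

\subsection{Mathematical setting}
Consider a Markov reward process on a state space $\cX$, with discount factor
$\gamma\in[0,1)$. A transition $(X,R,X')$ consists of a state, a reward and the
next state. The assumptions below are those of \citet{kb2026}.
\begin{enumerate}[label={\bf TD\arabic*}]
    \item\label{hyp:iid}
    The samples $(X_k,R_k,X_k')_{k\geq1}$ are independent copies of a transition
    $(X,R,X')$ in which $X$ follows an invariant probability measure $m$ of the
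    chain. Thus $X'$ has law $m$ too.
    \item\label{hyp:R}
    The function $x\mapsto\EE[R^2\,|\,X=x]$ is bounded.
    \item\label{hyp:lin}
    The value function is approximated by $v(x,\theta)=\theta^{\top}\vp(x)$, where
    $\vp:\cX\to\RR^d$ satisfies $|\vp|\leq1$. The features are linearly independent
    under $m$, so that $\Sigma_0=\EE[\vp(X)\vp(X)^{\top}]$ is positive definite.
\end{enumerate}
Starting from a fixed $\theta_0\in\RR^d$, TD(0) computes
$\theta_k=\theta_{k-1}-\alpha(h_k\theta_{k-1}-b_k)$, where
\begin{equation}
    \label{eq:hb}
    h_k=\vp(X_k)\bigl(\vp(X_k)-\gamma\vp(X_k')\bigr)^{\top}
    \quad\text{and}\quad
    b_k=R_k\vp(X_k).
\end{equation}
Its target $\theta^*$ solves $\EE[h_1]\theta^*=\EE[b_1]$, a system that is
invertible by Lemma \ref{lem:TD}. The noise level is
\begin{equation*}
    \sigma_0^2=\bigl\|x\mapsto\EE[\delta^2\,|\,X=x]\bigr\|_{\infty}<\infty,
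    \quad\text{where}\quad
    \delta=v(X,\theta^*)-\gamma v(X',\theta^*)-R.
\end{equation*}
With $X\sim m$ independent of the samples, the MSE of the averaged iterate is
\begin{equation*}
    \cE_k=\EE\bigl[|v(X,\tho_k)-v(X,\theta^*)|^2\bigr]
    =\EE\bigl[|\tho_k-\theta^*|_{\Sigma_0}^2\bigr].
\end{equation*}

\subsection{Convergence rate of TD(0)}

\begin{theorem}
\label{thm:TD0}
Assume \ref{hyp:iid}--\ref{hyp:lin}, and set
$\alpha_0(\gamma)=\frac{2(1-\gamma)}{(1+\gamma)^2}$ and
$\alpha_1(\gamma)=\frac2{1+\gamma}$.
If $0<\alpha<\alpha_0(\gamma)$ and $k\geq1$, then
\begin{equation}
    \label{eq:rate}
    \cE_k\leq\frac1{(1-\gamma)^2k}
    \left(
    \left(\frac{(1-\gamma)|\theta_0-\theta^*|^2}
    {2\alpha\bigl(1-\frac{\alpha}{\alpha_1(\gamma)}\bigr)}\right)^{\frac12}
    +\left(\frac{C\,d\,\sigma_0^2}{1-\frac{\alpha}{\alpha_0(\gamma)}}\right)^{\frac12}
    \right)^2
\end{equation}
holds with $C=2$.
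\end{theorem}

Theorem 3.1 of \citet{kb2026} is the same statement with
$C=e(1+\varepsilon_{k,\gamma})$, where
\begin{equation*}
    \varepsilon_{k,\gamma}
    =\frac4{k(1-\gamma)}+3(1-\gamma)+\frac{10}k+\frac2{k(2-(1+\gamma)\alpha)}>0.
\end{equation*}
Since $2<e$, Theorem \ref{thm:TD0} implies it for all admissible $\gamma$, $\alpha$
and $k$. The value $C=2$ comes from the shortest version of our argument. A
slightly longer version gives the best value.

\begin{proposition}
\label{prop:sharp}
Theorem \ref{thm:TD0} remains true with $C=1$. For each $d\geq1$ and
$\gamma\in[0,1)$, it fails for every constant $C<1$.
\end{proposition}

\subsection{Rates using minibatches}
TD(0) with minibatches of size $B$ replaces $(h_k,b_k)$ by the mean of $B$
independent copies of it.

\begin{corollary}
\label{cor:batch}
Assume \ref{hyp:iid}--\ref{hyp:lin}, let $B\geq1$, and set
$\alpha_{0,B}(\gamma)=\frac{2B(1-\gamma)}{(1+\gamma)(2\gamma+B(1-\gamma))}$.
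If $0<\alpha<\alpha_{0,B}(\gamma)$ and $k\geq1$, then TD(0) with minibatches of size
$B$ satisfies \eqref{eq:rate} with $C=1/B$ and with $\alpha_{0,B}(\gamma)$ in place
of $\alpha_0(\gamma)$.
\end{corollary}

This implies Theorem 3.4 of \citet{kb2026}, in which the corresponding constant
exceeds $e/B$.

\section{RESULTS ON LSA}
\label{sec:LSA}

\subsection{Setting and statements}
Starting from a fixed $y_0\in\RR^d$, let $y_k=y_{k-1}-\alpha(h_ky_{k-1}-b_k)$, where
the random pairs $(h_k,b_k)\in\RR^{d\times d}\times\RR^d$ satisfy the following
assumption.
\begin{enumerate}[label={\bf LS\arabic*}]
    \item\label{hyp:LS1}
    The pairs $(h_k,b_k)_{k\geq1}$ are i.i.d.\ and square integrable, with mean
    $(H,b)$. The matrix $S=\frac12(H+H^{\top})$ is positive definite.
\end{enumerate}
Since $x^{\top}Hx=|x|_S^2$, the matrix $H$ is invertible. Let $y^*=H^{-1}b$, and let
$\zeta_k=b_k-h_ky^*$ be the noise at the solution, which is centered.
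\begin{enumerate}[label={\bf LS\arabic*},start=2]
    \item\label{hyp:LS2}
    For some $\alpha_0,\alpha_1>0$ and $\sigma\geq0$,
    \begin{equation*}
        \EE[h_1h_1^{\top}]\leq\frac2{\alpha_0}S,\qquad
        \EE[h_1^{\top}h_1]\leq\frac2{\alpha_1}S,\qquad
        \EE[\zeta_1\zeta_1^{\top}]\leq\sigma^2S.
    \end{equation*}
\end{enumerate}
By linearity, $y_k-y^*=w_k+\eta_k$, where the bias part $w$ and the variance part
$\eta$ are given by
\begin{align*}
    w_k&=(I_d-\alpha h_k)w_{k-1}, & w_0&=y_0-y^*,\\
    \eta_k&=(I_d-\alpha h_k)\eta_{k-1}+\alpha\zeta_k, & \eta_0&=0.
\end{align*}
The pair $(w_{k-1},\eta_{k-1})$ is independent of $(h_k,b_k)$. By induction, these
vectors are square integrable and $\EE[\eta_k]=0$. We collect the additive and
multiplicative noises in one term:
\begin{equation}
    \label{eq:eta}
    \eta_k=(I_d-\alpha H)\eta_{k-1}+\alpha\xi_k,
    \quad\text{where}\quad
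    \xi_k=\zeta_k-(h_k-H)\eta_{k-1}.
\end{equation}
Conditionally on the first $k-1$ samples, $\xi_k$ has mean zero. It is therefore
uncorrelated with $\eta_{k-1}$ and with $\xi_1,\dots,\xi_{k-1}$.

The following preliminary estimates come from expanding one step of each recursion,
see Appendix \ref{app:moments}.

\begin{proposition}
\label{prop:moments}
Assume \ref{hyp:LS1}--\ref{hyp:LS2} and $0<\alpha<\min(\alpha_0,\alpha_1)$. Set
$\tau^2=\sigma^2/(1-\frac{\alpha}{\alpha_0})$. For $k\geq1$,
\begin{align}
    \label{eq:bias}
    \EE\bigl[|\wo_k|_S^2\bigr]
    &\leq\frac{|y_0-y^*|^2}{2\alpha(1-\frac{\alpha}{\alpha_1})k},\\
    \label{eq:cov_eta}
    \EE[\eta_k\eta_k^{\top}]&\leq\frac{\alpha\tau^2}2I_d,\\
    \label{eq:cov_xi}
    \EE[\xi_k\xi_k^{\top}]&\leq\tau^2\Bigl(S-\frac{\alpha}2HH^{\top}\Bigr)\leq\tau^2S.
\end{align}
\end{proposition}

\begin{theorem}
\label{thm:LSA}
Assume \ref{hyp:LS1}--\ref{hyp:LS2}. If $0<\alpha<\min(\alpha_0,\alpha_1)$ and
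$k\geq1$, then
\begin{equation}
    \label{eq:rate_LSA}
    \EE\bigl[|\yo_k-y^*|_S^2\bigr]\leq\frac1k
    \left(
    \left(\frac{|y_0-y^*|^2}{2\alpha(1-\frac{\alpha}{\alpha_1})}\right)^{\frac12}
    +\left(\frac{C\,d\,\sigma^2}{1-\frac{\alpha}{\alpha_0}}\right)^{\frac12}
    \right)^2
\end{equation}
holds with $C=2$.
\end{theorem}

The LSA assumptions of \citet{kb2026} involve an auxiliary matrix
$\Sigma\leq c_{\Sigma}S$ and constants $\beta,\beta_1$. They imply \ref{hyp:LS2}
with $\alpha_0=2/(\beta c_{\Sigma})$, $\alpha_1=2/\beta_1$, and their $\sigma^2$
multiplied by $c_{\Sigma}$. Under these assumptions, Theorem \ref{thm:LSA} thus
improves their rate $O(k^{-1}+\mu^{-1}k^{-2})$, where $\mu$ is the smallest
eigenvalue of $S$, to $O(k^{-1})$.

The next refinement is proved in Appendix \ref{app:sharp_LSA}. It is not used for
Theorem \ref{thm:TD0}.

\begin{proposition}
\label{prop:sharp_LSA}
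Theorem \ref{thm:LSA} remains true with $C=1$.
\end{proposition}

\subsection{The main argument}

\begin{proof}[Proof of Theorem \ref{thm:LSA}]
Sum \eqref{eq:eta} over the first $k$ steps and divide by $\alpha k$. Since
$\eta_0=0$, this gives
\begin{equation}
    \label{eq:summed}
    H\etao_k=M_k-\frac{\eta_k}{\alpha k},
    \quad\text{where}\quad
    M_k=\frac1k\sum_{j=1}^k\xi_j.
\end{equation}
Take the scalar product with $2\etao_k$ and apply Young's inequality to each term:
\begin{equation*}
    2|\etao_k|_S^2
    =2\etao_k^{\top}M_k-\frac{2\etao_k^{\top}\eta_k}{\alpha k}
    \leq|\etao_k|_S^2+|M_k|_{S^{-1}}^2+\frac{|\etao_k|^2+|\eta_k|^2}{\alpha k}.
\end{equation*}
The $\xi_j$ are centered and uncorrelated, so \eqref{eq:cov_xi} yields
\begin{equation*}
    \EE\bigl[|M_k|_{S^{-1}}^2\bigr]
    =\frac1{k^2}\sum_{j=1}^k\tr\bigl(S^{-1}\EE[\xi_j\xi_j^{\top}]\bigr)
    \leq\frac{d\tau^2}k.
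\end{equation*}
Taking the trace in \eqref{eq:cov_eta} gives $\EE[|\eta_j|^2]\leq d\alpha\tau^2/2$
for every $j$. By convexity, $\EE[|\etao_k|^2]$ obeys the same bound. Hence
\begin{equation}
    \label{eq:variance}
    \EE\bigl[|\etao_k|_S^2\bigr]
    \leq\frac{d\tau^2}k+\frac{d\alpha\tau^2}{\alpha k}
    =\frac{2d\tau^2}k.
\end{equation}
As $\yo_k-y^*=\wo_k+\etao_k$, the theorem follows from \eqref{eq:bias},
\eqref{eq:variance} and the triangle inequality for the norm
$\EE[|\cdot|_S^2]^{1/2}$.
\end{proof}

\section{THE CASE OF TD(0)}
\label{sec:TD}

The structure of TD(0) is used only to compute the constants in \ref{hyp:LS2}. This
is done in Appendix \ref{app:TD}, with the following outcome.

\begin{lemma}
\label{lem:TD}
Under \ref{hyp:iid}--\ref{hyp:lin}, the pairs \eqref{eq:hb} satisfy
$S\geq(1-\gamma)\Sigma_0$. They also satisfy \ref{hyp:LS1}--\ref{hyp:LS2} with
$\alpha_0=\alpha_0(\gamma)$, $\alpha_1=\alpha_1(\gamma)$ and
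$\sigma^2=\sigma_0^2/(1-\gamma)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:TD0}]
Since $\alpha_0(\gamma)\leq\alpha_1(\gamma)$, Theorem \ref{thm:LSA} applies to
$y_k=\theta_k$ whenever $0<\alpha<\alpha_0(\gamma)$. Moreover,
$\cE_k\leq(1-\gamma)^{-1}\EE[|\tho_k-\theta^*|_S^2]$. With the constants of
Lemma \ref{lem:TD}, the right-hand side of \eqref{eq:rate_LSA} divided by $1-\gamma$
equals the right-hand side of \eqref{eq:rate}.
\end{proof}

\section{CONCLUSIONS}
\label{sec:conclusions}

The fast and robust rate of TD(0) follows from standard second-moment bounds and one
energy estimate on the summed recursion. The non-symmetry of $H$ needs no spectral
analysis, and the same rate holds for every LSA method that satisfies
\ref{hyp:LS1}--\ref{hyp:LS2}.

We do not settle the following two questions raised by \citet{kb2026}, although the
proof shows which estimates they affect.
\begin{enumerate}
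    \item
    Does a robust rate hold for $\alpha_0(\gamma)\leq\alpha<\alpha_1(\gamma)$?
    In the proof of Theorem \ref{thm:TD0}, the stronger restriction
    $\alpha<\alpha_0(\gamma)$ serves only to establish \eqref{eq:cov_eta} and
    \eqref{eq:cov_xi}.
    \item
    Does the rate extend to Markovian samples? Identity \eqref{eq:summed} and the
    inequality that follows it hold for any sequence of samples. Independence enters
    through Proposition \ref{prop:moments} and the orthogonality of the $\xi_j$.
\end{enumerate}

\appendix

\section{Proofs of the results on LSA}

\subsection{Proof of Proposition \ref{prop:moments}}
\label{app:moments}

\begin{proof}
\emph{First step: the bias.}
Since $h_j$ is independent of $w_{j-1}$, the second inequality of \ref{hyp:LS2} gives
\begin{align*}
    \EE\bigl[|w_j|^2\bigr]
    &=\EE\bigl[w_{j-1}^{\top}\bigl(I_d-2\alpha S+\alpha^2\EE[h_j^{\top}h_j]\bigr)w_{j-1}\bigr]\\
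    &\leq\EE\bigl[|w_{j-1}|^2\bigr]
    -2\alpha\Bigl(1-\frac{\alpha}{\alpha_1}\Bigr)\EE\bigl[|w_{j-1}|_S^2\bigr].
\end{align*}
Summing over $1\leq j\leq k$ and using
$|\wo_k|_S^2\leq\frac1k\sum_{j=1}^k|w_{j-1}|_S^2$ proves \eqref{eq:bias}.

\emph{Second step: the two covariances.}
Let $\rho=\alpha\tau^2/2$, so that $\sigma^2+2\rho/\alpha_0=\tau^2$. We argue by
induction. Suppose that $\EE[\eta_{k-1}\eta_{k-1}^{\top}]\leq\rho I_d$, which is true
for $k=1$. The vector $\eta_{k-1}$ is centered and independent of $(h_k,\zeta_k)$.
If we integrate it first, the cross terms in $\EE[\xi_k\xi_k^{\top}]$ vanish and we
get
\begin{align*}
    \EE[\xi_k\xi_k^{\top}]
    &\leq\EE[\zeta_k\zeta_k^{\top}]+\rho\,\EE\bigl[(h_k-H)(h_k-H)^{\top}\bigr]\\
    &\leq\sigma^2S+\rho\Bigl(\frac2{\alpha_0}S-HH^{\top}\Bigr)
    =\tau^2S-\rho HH^{\top}.
\end{align*}
This is \eqref{eq:cov_xi}. The two terms of the recursion \eqref{eq:eta} are
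uncorrelated, so
\begin{equation*}
    \EE[\eta_k\eta_k^{\top}]
    \leq\rho\bigl(I_d-2\alpha S+\alpha^2HH^{\top}\bigr)
    +\alpha^2\bigl(\tau^2S-\rho HH^{\top}\bigr)
    =\rho I_d.
\end{equation*}
This is \eqref{eq:cov_eta}, and the induction is complete.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sharp_LSA}}
\label{app:sharp_LSA}

\begin{proof}
It suffices to remove the factor $2$ from \eqref{eq:variance}. We apply the energy
estimate to the deterministic weights of the noises in $\etao_k$.

\emph{First step: the weights.}
Set
\begin{equation*}
    A=I_d-\alpha H,\qquad
    G_j=\alpha\sum_{i=0}^{j-1}A^i,\qquad
    D=S-\frac{\alpha}2HH^{\top}=\frac{I_d-AA^{\top}}{2\alpha}.
\end{equation*}
We have $0\leq D\leq S$, because
$HH^{\top}\leq\EE[h_1h_1^{\top}]\leq\frac2{\alpha_0}S$. Unrolling \eqref{eq:eta}, as
in \citet{polyak1992}, gives $k\etao_k=\sum_{j=1}^{k-1}G_j\xi_{k-j}$. The
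orthogonality of the $\xi_j$ and \eqref{eq:cov_xi} then yield
\begin{equation*}
    k^2\,\EE\bigl[|\etao_k|_S^2\bigr]\leq\tau^2\tr(DW),
    \quad\text{where}\quad
    W=\sum_{j=1}^{k-1}G_j^{\top}SG_j.
\end{equation*}

\emph{Second step: the energy estimate.}
Fix $u\in\RR^d$ and let $g_j=G_ju$. Then $Hg_j=u-A^ju$ and
$g_{j+1}=g_j+\alpha A^ju$. Take the scalar product of the first identity with $2g_j$,
apply Young's inequality, and use the second identity:
\begin{equation*}
    |g_j|_S^2
    \leq|u|_{S^{-1}}^2-2g_j^{\top}A^ju
    =|u|_{S^{-1}}^2+\frac{|g_j|^2-|g_{j+1}|^2}{\alpha}+\alpha|A^ju|^2.
\end{equation*}
Sum over $1\leq j\leq k-1$. Since $g_1=\alpha u$ and $u$ is arbitrary, we obtain
\begin{equation*}
    W\leq(k-1)S^{-1}+\alpha\sum_{j=0}^{k-1}(A^j)^{\top}A^j.
\end{equation*}

\emph{Final step: the trace.}
We have $\tr(DS^{-1})\leq d$, and the sum $2\alpha\sum_{j=0}^{k-1}A^jD(A^j)^{\top}$
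telescopes to $I_d-A^k(A^k)^{\top}\leq I_d$. Since $D\geq0$, it follows that
$\tr(DW)\leq(k-1)d+\frac d2\leq kd$. Therefore
$\EE[|\etao_k|_S^2]\leq d\tau^2/k$.
\end{proof}

\section{Proofs specific to TD(0)}

\subsection{Proof of Lemma \ref{lem:TD}}
\label{app:TD}

\begin{proof}
The pairs \eqref{eq:hb} are i.i.d.\ and square integrable by
\ref{hyp:iid}--\ref{hyp:lin}. We drop the index of the sample. Fix $u\in\RR^d$, and
let $p=u^{\top}\vp(X)$ and $q=u^{\top}\vp(X')$. By invariance of $m$, both $\EE[p^2]$
and $\EE[q^2]$ equal $a=|u|_{\Sigma_0}^2$. By the Cauchy--Schwarz inequality,
$c=\EE[pq]$ satisfies $|c|\leq a$. Thus
\begin{equation*}
    u^{\top}Su=a-\gamma c\geq(1-\gamma)a,
\end{equation*}
which proves $S\geq(1-\gamma)\Sigma_0$ and \ref{hyp:LS1}. Next, $|\vp|\leq1$ and
$\zeta=-\delta\,\vp(X)$ give
\begin{align*}
    \EE\bigl[|h^{\top}u|^2\bigr]
    &=\EE\bigl[p^2|\vp(X)-\gamma\vp(X')|^2\bigr]
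    \leq(1+\gamma)^2a\leq\frac{(1+\gamma)^2}{1-\gamma}|u|_S^2,\\
    \EE\bigl[|hu|^2\bigr]
    &\leq\EE\bigl[(p-\gamma q)^2\bigr]
    =(1+\gamma)(a-\gamma c)-\gamma(1-\gamma)(a+c)\leq(1+\gamma)|u|_S^2,\\
    \EE\bigl[(u^{\top}\zeta)^2\bigr]
    &=\EE\bigl[p^2\,\EE[\delta^2\,|\,X]\bigr]
    \leq\sigma_0^2a\leq\frac{\sigma_0^2}{1-\gamma}|u|_S^2.
\end{align*}
These are the three inequalities of \ref{hyp:LS2}, with the stated constants.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sharp}}

\begin{proof}
For $C=1$, repeat the proof in Section \ref{sec:TD} with
Proposition \ref{prop:sharp_LSA} in place of Theorem \ref{thm:LSA}.

For the lower bound, we use the example of \citet[Proposition 3.2]{kb2026}. Let $X$
be uniform on $\{1,\dots,d\}$, let $X'=X$, and let $\vp(x)$ be the $x$-th basis
vector. Let $R$ be a standard Gaussian variable independent of $X$, and take
$\theta_0=0$. Then $\theta^*=0$, $\sigma_0^2=1$, $H=\frac{1-\gamma}dI_d$ and
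\begin{equation*}
    \cE_k=\frac1d\,\EE\bigl[|\etao_k|^2\bigr]
    =\frac d{(1-\gamma)^2}\,\EE\bigl[|H\etao_k|^2\bigr].
\end{equation*}
Fix $0<\alpha<\alpha_0(\gamma)$. The two terms that define $\xi_j$ are uncorrelated,
so $\EE[|\xi_j|^2]\geq\EE[|\zeta_j|^2]=1$ and $\EE[|M_k|^2]\geq1/k$. By
\eqref{eq:cov_eta}, the term $\eta_k/(\alpha k)$ has an $L^2$ norm of order at most
$1/k$. Identity \eqref{eq:summed} therefore gives
$\liminf_{k\to\infty}k\cE_k\geq d/(1-\gamma)^2$. Hence \eqref{eq:rate} can hold for
all $k$ only if $C\geq1-\alpha/\alpha_0(\gamma)$. Letting $\alpha$ tend to zero shows
that $C\geq1$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:batch}}

\begin{proof}
Let $\alpha_0$, $\alpha_1$ and $\sigma^2$ be as in Lemma \ref{lem:TD}. Let
$(h^B,\zeta^B)$ be the mean of $B$ independent copies of $(h,\zeta)$. Averaging does
not change $H$, $S$ or $\theta^*$. By independence,
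$\EE[\zeta^B(\zeta^B)^{\top}]\leq\frac{\sigma^2}BS$. By convexity,
\begin{equation*}
    H^{\top}H\leq\EE\bigl[(h^B)^{\top}h^B\bigr]\leq\EE[h^{\top}h]\leq\frac2{\alpha_1}S.
\end{equation*}
The inequality $H^{\top}H\leq\frac2{\alpha_1}S$ says that $I_d-\alpha_1H$ has operator
norm at most one. So does its transpose, which means that
$HH^{\top}\leq\frac2{\alpha_1}S$. Consequently,
\begin{equation*}
    \EE\bigl[h^B(h^B)^{\top}\bigr]
    =\frac1B\EE[hh^{\top}]+\frac{B-1}BHH^{\top}
    \leq\Bigl(\frac2{B\alpha_0}+\frac{2(B-1)}{B\alpha_1}\Bigr)S
    =\frac2{\alpha_{0,B}(\gamma)}S.
\end{equation*}
Thus \ref{hyp:LS2} holds with the constants $\alpha_{0,B}(\gamma)$, $\alpha_1$ and
$\sigma^2/B$. The last equality also shows that $\alpha_{0,B}(\gamma)\leq\alpha_1$.
Proposition \ref{prop:sharp_LSA} and $\Sigma_0\leq(1-\gamma)^{-1}S$ now give the
result.
\end{proof}

\end{document}
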